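# Adaptive design and the risk of a cost overrun

Claude

*Autonomous unpublished manuscript*

(iterated least squares/stochastic approximation/large deviations/self-tuning gain/sphere-packing exponent)

**ABSTRACT** The adaptive designs of Lai and Robbins find the root $\theta$ of a regression function $M$ at a cost $\sum_1^n(x_i-\theta)^2\sim v\log n$, where $v=\sigma^2/M'(\theta)^2$. We ask how small a design can make the probability that the cost exceeds $cv\log n$, for $c>1$. Suppose that the levels lie in a known compact interval, that $M$ is continuous with a single root and positive slope there, and that the errors are sub-Gaussian. One explicit design, using no knowledge of $M$, the error law, $c$, or $n$, holds this probability to $n^{-I(c)+o(1)}$. Here $I(c)=(\sqrt c-1)^2/2$ up to a critical budget, and $I$ is linear beyond it. For smooth $M$ with positive derivative, no consistent design has a larger exponent, apart from a null set in the family of models obtained by exponentially tilting the errors. For a straight line with normal errors the critical budget is infinite, and the least squares design that is given the true slope has the strictly smaller exponent $(c-1)^2/(8c)$.

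Consider the regression model

$$y_i=M(x_i)+\epsilon_i\qquad(i=1,2,\dots),\qquad[1]$$

in which the errors are independent with a common distribution $F$ of mean 0 and variance $\sigma^2>0$, and each level $x_i$ is chosen after the earlier responses have been seen. One may think of $x_i$ as the dose given to the $i$th patient and of the root $\theta$ of $M$ as the correct dose. Write $\beta=M'(\theta)>0$ and $v=\sigma^2/\beta^2$, and let $C_n=\sum_1^n(x_i-\theta)^2$ be the cost. A bar denotes an average, as in $\bar x_n=n^{-1}\sum_1^nx_i$. Lai and Robbins (1–3) showed that the designs

$$x_{n+1}=\bar x_n-\bar y_n/b_n,\qquad x_{n+1}=x_n-y_n/(nb_n),\qquad[2]$$

with $b_n$ equal to $\beta$ or to a suitably modified least squares estimate of it, satisfy

$$\sqrt n\,(x_n-\theta)\to N(0,v)\ \text{in distribution},\qquad C_n/\log n\to v\ \text{a.s.}\qquad[3]$$

An experimenter who is allowed $c>1$ times this nominal cost will want to know the probability of an overrun,

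$$p_n(c)=P(C_n>cv\log n).\qquad[4]$$

How small can it be made? Must the design be tailored to $c$, and must 3 be given up? Throughout, $J$ is a known compact interval with $\theta$ in its interior, $\Pi$ denotes truncation to $J$, and $x_1$ is a fixed point of $J$.

We begin with a straight line and normal errors. A design that satisfies 3 for every slope spends about $cv\log n$ when the slope is $\beta/\sqrt c$. Over such a run, the Kullback–Leibler information separating that slope from $\beta$ is about

$$\frac{(\beta-\beta/\sqrt c)^2}{2\sigma^2}\,cv\log n=\tfrac12(\sqrt c-1)^2\log n .$$

This suggests $(\sqrt c-1)^2/2$ as the exponent to aim for. The classical designs fall short of it.

**THEOREM 1.** *Let $M(x)=\beta(x-\theta)$ and let the errors be normal. Use either design in 2, with or without truncation to $J$.*

*(i) If the first design is used with $b_n\equiv\beta$, then for every $c>1$*

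$$p_n(c)=n^{-(c-1)^2/(8c)+o(1)}.\qquad[5]$$

*(ii) Let the $b_n$ be any functions of the data observed by stage $n$, bounded below by a constant $b>0$, such that $x_n\to\theta$ a.s. for every $\theta$ in the interior of $J$. Then for each such $\theta$ there is a constant $\kappa'<1/2$ with $p_n(c)\ge n^{-\kappa'c-o(1)}$ for every $c>1$.*

The ratio of $(\sqrt c-1)^2/2$ to the exponent in 5 is $4c/(\sqrt c+1)^2$, which exceeds 1 and tends to 4. Part (ii) covers the designs of ref. 1 for unknown slope and shows that they too miss the target when $c$ is large.

We therefore allow the gain $g_n=1/b_n$ to become large. Put

$$G_n=\{\log\log(n+15)\}^{1/2},\qquad \eta_n=\{\log(n+15)\}^{-2/3},$$

start from $g_0=1$ and $\bar y_0=0$, and define for $n\ge1$

$$g_n=\begin{cases}G_n&\text{if }|\bar y_n|>n^{-3/8},\\ g_{n-1}+\eta_n\bar y_{n-1}y_n\ \text{ truncated to }[1/G_n,G_n]&\text{otherwise,}\end{cases}\qquad[6]$$

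$$x_{n+1}=\Pi(\bar x_n-g_n\bar y_n).\qquad[7]$$

In the second line of 6 the gain rises when the new response has the sign of the average of the old ones, which indicates that the last correction was too weak.

We now pass to the general model and assume that

$$M\text{ is continuous on }J,\qquad (x-\theta)M(x)>0\text{ for }x\ne\theta,\qquad M'(\theta)=\beta>0,\qquad[8]$$

$$E\exp(\alpha\epsilon_1^2)<\infty\ \text{ for some }\alpha>0.\qquad[9]$$

Let $\Lambda(t)=\log Ee^{t\epsilon_1}$ and $\Lambda^*(z)=\sup_t\{tz-\Lambda(t)\}$, and set

$$\kappa=v\inf_{x\in J,\ x\ne\theta}\frac{\Lambda^*(-M(x))}{(x-\theta)^2}.\qquad[10]$$

By 9 there is a constant $s$ with $\Lambda(t)\le s^2t^2/2$ for all $t$. Also $\Lambda^*(z)\sim z^2/(2\sigma^2)$ as $z\to0$. Hence $0<\kappa\le1/2$. Define

$$I(c)=\begin{cases}\tfrac12(\sqrt c-1)^2&\text{if }(1-2\kappa)\sqrt c\le1,\\[2pt] \kappa c-\kappa/(1-2\kappa)&\text{otherwise.}\end{cases}\qquad[11]$$

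**THEOREM 2.** *Under 8 and 9, the design 6–7 satisfies, for every $c>1$,*

$$p_n(c)\le n^{-I(c)+o(1)}.\qquad[12]$$

With slightly more smoothness at the root, the design also has the classical efficiency properties.

**THEOREM 3.** *Assume 8 and 9, and that for some $\delta>0$*

$$M(x)=\beta(x-\theta)+O(|x-\theta|^{1+\delta})\quad\text{as }x\to\theta.\qquad[13]$$

*Then the design 6–7 satisfies 3 and $EC_n\sim v\log n$. Moreover, with probability 1, $g_n\to1/\beta$ and $\limsup\,\{n/(2\log\log n)\}^{1/2}(x_n-\theta)=\sqrt v$.*

To show that 12 cannot be improved, we give a competing design full knowledge of the model except for one real parameter. Under $P_t$ let $y_i=M(x_i)+\xi_i$, where the $\xi_i$ are independent with distribution

$$F_t(d\xi)=e^{t\xi-\Lambda(t)}F(d\xi).$$

This is model 1 with regression function $M+\Lambda'(t)$ and errors $\xi_i-\Lambda'(t)$. When $F$ is normal, only the intercept depends on $t$. For strictly increasing $M$, let $T$ be the open interval of those $t$ for which $M+\Lambda'(t)$ has a root $\theta_t$ in the interior of $J$. Write $v_t,\kappa_t,I_t$ for the corresponding quantities. Under $P_t$ the cost is measured from $\theta_t$.

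**THEOREM 4.** *Assume 8 and 9, and let $M$ have a positive continuous derivative on $J$. Consider any design with levels in $J$, possibly randomized and depending on $M$ and $F$, that is consistent in the sense that $C_n/n\to0$ in $P_t$-probability for every $t\in T$. Then for Lebesgue almost every $t\in T$ and all $c>1$,*

$$P_t(C_n>cv_t\log n)\ge n^{-I_t(c)-o(1)}.\qquad[14]$$

In this sense one design has the best exponent for all budgets at once. The two branches of 11 correspond to two ways of overspending. A modest overrun occurs when the responses imitate a flatter slope throughout the experiment. For a larger one it can be more likely that, in addition, an initial run of order $\log n$ responses imitates a wrong root. For normal errors $\kappa=\frac12\inf_x\{M(x)/[\beta(x-\theta)]\}^2$, so the second branch appears exactly when $|M|$ falls below $\beta|x-\theta|$ somewhere in $J$.

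These results have limits. The null set in Theorem 4 allows for superefficiency at selected points. For nonnormal $F$ the error law varies with $t$, so that theorem does not restrict designs that rely on an exactly known nonnormal law. Finally, $G_n$ grows very slowly, and we make no claim about moderate sample sizes.

The closest earlier work is that of refs. 1–3, which concerns the typical size of the cost. So does the recent logarithm law, with remainder, for the self-tuning regulator (4). High-probability bounds are available in online convex optimization (5, 6), and the best failure exponent has been studied for the final output of a subgradient method (7). Fan and Glynn (8) showed that bandit rules with optimal expected regret have poor regret tails. We know of no earlier determination of the best exponent for the cumulative cost of root finding.

Several ingredients are borrowed. The rate in 5 is the known one for the integrated square of an Ornstein–Uhlenbeck process (9), and the factor 4 has a counterpart in worst-case bounds for least squares (10). The first branch of 11 has the form of the sphere-packing exponent of the wideband Gaussian channel (11), whose connection with stochastic approximation is due to Schalkwijk and Kailath (12). Our lower bound combines a change of measure of sphere-packing type with Rissanen's volume argument (13). Adjusting a gain by agreement of signs goes back to Kesten (14) and Jacobs (15). Lemmas 1 and 2 below adapt standard regret computations (16, 17), and adaptation to unknown curvature, up to constant factors, is treated in ref. 18.

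We turn to the proofs. Write $L=\log n$ and $u_i=x_i-\theta$, and let $\mathcal F_n$ represent the history through stage $n$. Elementary calculus gives

$$I(c)=\sup_{0<\lambda<\kappa}\Big\{\lambda c-\frac{\lambda}{1-2\lambda}\Big\}=\inf_{1<c_1<c}\Big\{\kappa(c-c_1)+\tfrac12(\sqrt{c_1}-1)^2\Big\}.\qquad[15]$$

For equivalent probability measures $P$ and $R$, any event $A$, and any real $z$,

$$P(A)\ge e^{-z}R\big(A\cap\{\log(dR/dP)\le z\}\big).\qquad[16]$$

We also use the following case of theorem 2 of ref. 2. If $w_{i+1}=w_i-(\mu w_i+\zeta_i)/i$, where $\mu>1/2$ and the $\zeta_i$ are independent and identically distributed with mean 0 and variance $\sigma^2$, then

$$w_n\to0\quad\text{and}\quad\sum_1^nw_i^2\Big/\log n\to\frac{\sigma^2}{2\mu-1}\quad\text{a.s.}\qquad[17]$$

In particular $\sum_1^n\bar\epsilon_i^2\sim\sigma^2\log n$ a.s.

***Proof of Theorem 1.*** (i) We may take $\sigma=1$. Before truncation, $u_{i+1}=-\bar\epsilon_i/\beta$. For $0<r<1$ put

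$$W_n=\exp\Big\{\tfrac r2\Big[(1-r)\sum_1^n\bar\epsilon_i^2+n\bar\epsilon_n^2\Big]\Big\}.$$

Let $q=r/(n+r)$. Then $r(1-r)/(n+1)^2+r/(n+1)\le q$, and

$$E\exp\{q(z+\epsilon_1)^2/2\}=(1+r/n)^{1/2}\exp\{rz^2/(2n)\}.$$

Hence $E(W_{n+1}\mid\mathcal F_n)\le(1+r/n)^{1/2}W_n$. Since $EW_1<\infty$, we get $EW_n=O(n^{r/2})$. Markov's inequality with $r=(c-1)/(2c)$ gives the upper bound in 5, as truncation can only reduce the cost.

For the lower bound take $c'>c$ and $r=(c'-1)/(2c')$. Under $R$ let the variables $\epsilon_i-r\bar\epsilon_{i-1}$, with $\bar\epsilon_0=0$, be independent standard normal. By 17 with $\mu=1-r$, we have $\bar\epsilon_n\to0$ and $\sum_1^n\bar\epsilon_i^2\sim c'L$ a.s. under $R$. Thus $C_n\sim c'vL$, and the log likelihood ratio on $\mathcal F_n$ is asymptotic to $r^2c'L/2=(c'-1)^2L/(8c')$. Apply 16 and let $c'\downarrow c$.

(ii) Fix $h>0$ with $\theta+h$ interior to $J$, and let $m=\lfloor kL\rfloor$ for a constant $k>0$. Under $R$ shift the first $m$ errors by $-\beta h$, so that the first $m$ responses come from the model with root $\theta+h$. In $R$-probability,

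$$u_{m+1}\to h,\quad\bar u_m\to h,\quad\bar y_m\to0,\quad C_m/m\to h^2,\quad m^{-1}\log(dR/dP)\to h^2/(2v).$$

For fixed $\delta>0$, with probability tending to 1 we also have $\sum_{m<j\le(1+\delta)m}|\epsilon_j|\le2\sigma\delta m$. On this event, if $i\le(1+\delta)m$ and $|u_j-h|\le h/2$ for $m<j\le i$, either recursion in 2 gives

$$|u_{i+1}-h|\le o(1)+\delta h/2+2(\beta h+\sigma)\delta/b.$$

Choose $\delta$, independently of $k$, so that the last two terms total less than $h/2$. By induction $u_i\ge h/2$ for $m<i\le(1+\delta)m$, whence $C_n\ge(1+\delta/4-o(1))mh^2$. Take $k=cv/\{(1+\delta/5)h^2\}$ and apply 16. This gives the assertion with $\kappa'=1/\{2(1+\delta/5)\}$. ∎

Theorem 2 requires four lemmas. The first two hold for every sequence of responses. In them $1\le k<m$, and sums run over $k<i\le m$.

**LEMMA 1.** *Let $\gamma>0$, $z_{i+1}=\bar x_i-\gamma\bar y_i$, and $e_i=x_i-z_i$. Let $\varphi$ have Lipschitz constant $\ell$ on the real line, and suppose that $V(z)=\int_\theta^z\varphi\ge0$ for all $z$. Then*

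$$\gamma\sum\varphi(z_i)y_i\le kV(z_{k+1})+\sum\{V(z_i)+\varphi(z_i)e_i\}+\frac\ell2\sum\frac{(e_i-\gamma y_i)^2}{i}.\qquad[18]$$

*In particular,*

$$\sum(z_i-\theta)y_i\le\frac1{2\gamma}\Big\{k(z_{k+1}-\theta)^2+\sum u_i^2\Big\}+\frac\gamma2\sum\frac{y_i^2}{i-1}.\qquad[19]$$

*Proof.* Since $z_{i+1}-z_i=(e_i-\gamma y_i)/i$,

$$iV(z_{i+1})-(i-1)V(z_i)\le V(z_i)+\varphi(z_i)(e_i-\gamma y_i)+\frac{\ell}{2i}(e_i-\gamma y_i)^2.$$

Summing gives 18. For $\varphi(z)=z-\theta$ we have $V(z_i)+\varphi(z_i)e_i=(u_i^2-e_i^2)/2$, and 19 follows from $(e-h)^2/i\le e^2+h^2/(i-1)$. ∎

**LEMMA 2.** *Let $\gamma_k\le\dots\le\gamma_m$ satisfy $\gamma_i\in[1/G_i,G_i]$, with $\gamma_i=G_i$ whenever $|\bar y_i|>i^{-3/8}$. Then the gains 6 satisfy*

$$2\sum(\gamma_i-g_{i-1})\bar y_{i-1}y_i\le3G_m^2/\eta_m+\sum\eta_i\bar y_{i-1}^2y_i^2.\qquad[20]$$

*Proof.* In both cases of 6, $|g_i-\gamma_i|\le|g_{i-1}+\eta_i\bar y_{i-1}y_i-\gamma_i|$. With $D_i=(g_i-\gamma_i)^2$, squaring gives

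$$2(\gamma_i-g_{i-1})\bar y_{i-1}y_i\le\frac{D_{i-1}-D_i+2G_m(\gamma_i-\gamma_{i-1})}{\eta_i}+\eta_i\bar y_{i-1}^2y_i^2.$$

Sum by parts, using $0\le D_i\le G_m^2$ and the monotonicity of $\eta_i$. ∎

**LEMMA 3.** *Under 8 and 9, for each $0<\lambda<\kappa$ there is a Lipschitz function $f$ on $J$, having the sign of $x-\theta$, such that*

$$f(x)M(x)-\Lambda(-f(x))\ge(\lambda/v)(x-\theta)^2\qquad(x\in J).\qquad[21]$$

*Proof.* Near $\theta$ the function $\beta(x-\theta)/\sigma^2$ satisfies 21, because the left side is then asymptotic to $(x-\theta)^2/(2v)$ and $\lambda<1/2$. Near any other point a suitable constant satisfies 21, by 10 and the continuity of $M$. The left side is concave in $f(x)$, so a finite smooth partition of unity combines these choices. Since $\Lambda\ge0$, inequality 21 forces $f$ to have the sign of $M$ away from $\theta$, and $f(\theta)=0$ by continuity. ∎

**LEMMA 4.** *Assume 9 and fix $D>0$. There is a constant $A$ such that, for all large $n$, each of the following statements has probability at least $1-n^{-D}$. In (b)–(d) the sums run over $k<i\le m$.*

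*(a) $\sum_1^n\bar\epsilon_i^2\le AL$ and $\max_{i\le n}i\bar\epsilon_i^2\le AL$.*

*(b) $\sum\epsilon_i^2/(i-1)\le\sigma^2\log m+L^{0.9}$ for all $L^{1/4}\le k<m\le n$.*

*(c) For a given predictable sequence $w_i\in[0,1]$, $\ \sum w_i\epsilon_i^2\le A(\sum w_i+L)$ for all $1\le k<m\le n$.*

*(d) For a given predictable sequence $a_i$ and a given number $t>0$, both of which may depend on $n$, $\ \sum a_i\epsilon_i\le A(t\sum a_i^2+L/t)$ for all $1\le k<m\le n$.*

*Proof.* For (a), let $H$ be the $n\times n$ matrix with $(H\epsilon)_i=\bar\epsilon_i$. Hardy's inequality says that $\|H\|\le2$, and $\operatorname{tr}HH'\le1+L$. As in ref. 19, introduce an independent standard normal vector $\zeta$. For $t=1/(16s^2)$,

$$Ee^{t|H\epsilon|^2}=Ee^{\sqrt{2t}\,\zeta'H\epsilon}\le Ee^{|H'\zeta|^2/16}\le e^{(1+L)/8}.$$

This gives the first bound in (a). The second follows from $P(i\bar\epsilon_i^2>z)\le2e^{-z/(2s^2)}$.

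For (b), use $\log Ee^{t(\epsilon_1^2-\sigma^2)}=O(t^2)$ as $t\to0$. The exponential of $L^{1/5}\sum(\epsilon_i^2-\sigma^2)/(i-1)$ therefore has expectation at most $\exp O(L^{0.15})$. So (b) fails for a given pair $(k,m)$ with probability at most $\exp\{-L^{1.1}+O(L^{0.15})\}$.

For (c) and (d), the exponentials of

$$\alpha\sum w_i\epsilon_i^2-(\log Ee^{\alpha\epsilon_1^2})\sum w_i\qquad\text{and}\qquad t\sum a_i\epsilon_i-\tfrac12s^2t^2\sum a_i^2$$

have expectation at most 1, and Markov's inequality applies. In (b)–(d), sum over the at most $n^2$ pairs. ∎

***Proof of Theorem 2.*** Fix $0<\lambda<\kappa$ and take $f$ from Lemma 3. Let $N$ be the first $i$ with $C_i>cvL$. We work on the event that $N\le n$ and that the statements of Lemma 4 hold with $D=c$, for the three predictable sequences named below. The excluded probability is $O(n^{-c})$, which is negligible because $c>I(c)$. All $O$ and $o$ terms are uniform on this event.

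We have $C_N=O(L)$, because $J$ is bounded, and $|M(x)|=O(|x-\theta|)$ on $J$. Put $q_i=\bar u_i^2+\bar y_i^2$. The Hardy and Schwarz inequalities and Lemma 4(a) give

$$\sum_1^Nq_i=O(L),\qquad\max_{i\le N}iq_i=O(L).\qquad[22]$$

The sum of $1/i$ over each of the ranges $[L^{1/4},L^{1/2}]$, $[L^2,L^3]$, and $[L^5,L^6]$ is of order $\log L$. We can therefore choose integers $m_0,m_1,m_2$ in these respective ranges so that, for each $j$,

$$m_j\ge N\quad\text{or}\quad m_jq_{m_j}=O(L/\log L).\qquad[23]$$

Call $(m_0,m_1]$, $(m_1,m_2]$, and $(m_2,\infty)$ the first, second, and third blocks. Let $\Sigma_j$ denote summation over the indices $i\le N$ of the $j$th block; empty sums may be ignored. Since $\sum_{m_0<i\le N}M(x_i)^2/(i-1)=O(L^{3/4})$, Lemma 4(b) gives

$$(\Sigma_1+\Sigma_2)\frac{y_i^2}{i-1}=O(L^{0.9}),\qquad\Sigma_3\frac{y_i^2}{i-1}\le\sigma^2L+o(L).\qquad[24]$$

Put $\Gamma=G_{\lfloor L^6\rfloor}$. Then $\Gamma^2\sim\log\log L$, and $0\le\Gamma-G_i=O(1/\Gamma)$ for $L^{1/4}\le i\le L^6$.

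*First block.* Use Lemma 1 with $\gamma=\Gamma$ and $\varphi=f\circ\Pi$. By 6,

$$|x_i-\Pi z_i|\le(\Gamma-g_{i-1})|\bar y_{i-1}|\le(\Gamma-G_{i-1})|\bar y_{i-1}|+\Gamma(i-1)^{-3/8}.$$

Hence $\Sigma_1(x_i-\Pi z_i)^2=O(L/\Gamma^2+\Gamma^2L^{3/4})=O(L/\Gamma^2)$. The predictable sequence $a_i=f(x_i)-\varphi(z_i)$ thus has $\Sigma_1a_i^2=O(L/\Gamma^2)$. Lemma 4(d) with $t=\Gamma$, together with the Schwarz inequality for $\Sigma_1a_iM(x_i)$, yields

$$\Sigma_1a_iy_i\le O(L/\Gamma).\qquad[25]$$

The first term on the right of 18 is $O(\Gamma^2L/\log L)$ by 23. The last is $O(\Gamma^2L^{0.9})$, by 24 and the bound $\Sigma_1e_i^2=O(\Gamma^2L)$. For the middle term, $V$ is linear on each side of $J$, so

$$V(z_i)+\varphi(z_i)e_i=V(\Pi z_i)+f(\Pi z_i)(x_i-\Pi z_i)\le V(x_i)+\tfrac\ell2(x_i-\Pi z_i)^2.$$

As $V(x_i)\le\ell u_i^2/2$, the sum of these terms is at most $O(L)$. Dividing 18 by $\Gamma$ and adding 25, we obtain

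$$\Sigma_1f(x_i)y_i\le o(L).\qquad[26]$$

*Second and third blocks.* For $L^2\le i\le N$, relation 22 gives $|\bar u_i-g_i\bar y_i|=O(G_ii^{-1/4})=o(1)$. Thus in these blocks $\Pi$ is inactive and $u_i=o(1)$. For any $\gamma$ in Lemma 1,

$$u_i=(z_i-\theta)+(\gamma-g_{i-1})\bar y_{i-1}.\qquad[27]$$

Lemma 4(c) with $w_i=\min(\bar y_{i-1}^2,1)$ gives $(\Sigma_2+\Sigma_3)\bar y_{i-1}^2y_i^2=O(L)$. Since $\eta_{m_1}\to0$ and $G_n^2/\eta_n=o(L)$, the right side of 20 is $o(L)$ on either block.

On the second block take $\gamma=\Gamma$ in 19 and 27, and $\gamma_i=G_i$ in 20. The term left over is $\Sigma_2a_iy_i$ with $a_i=(\Gamma-G_i)\bar y_{i-1}$. It is bounded as in 25, since $\Sigma_2a_i^2=O(L/\Gamma^2)$. With 23 and 24 this gives

$$\Sigma_2u_iy_i\le o(L).\qquad[28]$$

On the third block take the constant $\gamma=1/\{\beta(1-2\lambda)\}$. For large $n$ and $L^5\le i\le N$ we have $\gamma\in[1/G_i,G_i]$ and $\bar y_i^2=O(i^{-4/5})<i^{-3/4}$. Lemma 2 therefore applies with $\gamma_i\equiv\gamma$, and 19, 23, 24, and 27 give

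$$\Sigma_3u_iy_i\le\frac1{2\gamma}\Sigma_3u_i^2+\frac{\gamma\sigma^2}2L+o(L).\qquad[29]$$

*Combining the blocks.* Let $t_i=0$ for $i\le m_0$. On the three blocks let $t_i$ equal $f(x_i)$, $\beta u_i/\sigma^2$, and $2\lambda\beta u_i/\sigma^2$, respectively. Define $Z_m$ by

$$\log Z_m=\sum_1^m\{-t_i\epsilon_i-\Lambda(-t_i)\}=\sum_1^m\{t_iM(x_i)-\Lambda(-t_i)\}-\sum_1^mt_iy_i.$$

By 21 and 26, the first block contributes at least $(\lambda/v)\Sigma_1u_i^2-o(L)$ to $\log Z_N$. By 28, the second contributes at least $\Sigma_2u_i^2/(2v)-o(L)$. By 29, the third contributes at least

$$\frac{2\lambda-2\lambda^2-\lambda(1-2\lambda)}v\,\Sigma_3u_i^2-\frac{\lambda L}{1-2\lambda}-o(L),$$

in which the coefficient of $\Sigma_3u_i^2$ is $\lambda/v$. Since $C_{m_0}=O(L^{1/2})$ and $C_N>cvL$,

$$\log Z_N\ge\{\lambda c-\lambda/(1-2\lambda)-o(1)\}L.$$

For each fixed triple $(m_0,m_1,m_2)$, the process $Z$ is a positive martingale with mean 1, so $P(\sup_mZ_m\ge e^z)\le e^{-z}$. There are at most $L^{10}=n^{o(1)}$ triples. Summing over them and optimizing in $\lambda$ by 15 proves 12. ∎

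***Proof of Theorem 3.*** Choose $c$ with $I(c)>1$. Theorem 2, Lemma 4(a), and the Borel–Cantelli lemma show, as in 22, that with probability 1

$$C_n+\sum_1^nq_i+nq_n=O(\log n).\qquad[30]$$

We argue along such a path, on which we may also assume that $\epsilon_n=O(\sqrt{\log n})$ and that the errors obey the law of the iterated logarithm. For large $n$ neither $\Pi$ nor the first line of 6 is used. Both $u_n$ and

$$d_n=x_n-\bar x_{n-1}=-g_{n-1}\bar y_{n-1}$$

are $O(n^{-1/2}\log n)$. By 13, $\rho_n=M(x_n)-\beta u_n$ and $\bar\rho_n$ are $O(n^{-1/2-\delta'})$ for some $\delta'>0$.

Summation by parts and 30 give $\sum\eta_n^2(u_n^2+\bar y_{n-1}^2)<\infty$. Hence, almost surely, $\sum\eta_nu_n\epsilon_n$ converges and $\sum\eta_n^2\bar y_{n-1}^2y_n^2<\infty$. Put $S_n=n\bar u_n\bar\epsilon_n$. Then

$$(1-1/n)\,d_n(\epsilon_n-\bar\epsilon_{n-1})=u_n\epsilon_n-(S_n-S_{n-1}).$$

Since $S_n=O((\log n\log\log n)^{1/2})$, another summation by parts shows that $\sum\eta_n(S_n-S_{n-1})$ converges. It follows that $\sum\eta_nd_n\nu_n$ converges, where

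$$\nu_n=y_n-\bar y_{n-1}-\beta d_n=(\epsilon_n-\bar\epsilon_{n-1})+(\rho_n-\bar\rho_{n-1}).$$

For large $n$ we have $g_{n-1}\bar y_{n-1}y_n=g_{n-1}(1-\beta g_{n-1})\bar y_{n-1}^2-d_n\nu_n$ and $\eta_n\bar y_{n-1}y_n=o(1/G_n)$. Squaring in 6, we find that $h_n=g_n^2$ is eventually the truncation to $[G_n^{-2},G_n^2]$ of

$$h_{n-1}+w_n(1-\beta g_{n-1})+r_n,\qquad w_n=2\eta_ng_{n-1}\bar y_{n-1}^2,\qquad[31]$$

where $\sum r_n$ converges. Also $h_n-h_{n-1}\to0$.

We claim that $\sum w_n=\infty$. Otherwise $\sum_1^n\bar y_{i-1}^2=O(G_n/\eta_n)=o(\log n)$, and so $\liminf n\bar y_n^2=0$. But

$$n\bar y_n^2=\sum_1^n\frac{y_i^2}i+\sum_1^n\Big(1-\frac1i\Big)(2\bar y_{i-1}y_i-\bar y_{i-1}^2).$$

The first sum is asymptotic to $\sigma^2\log n$. The second would be $o(\log n)$, by the Schwarz inequality, 30, and the martingale strong law. This contradiction proves the claim.

Fix $\varepsilon>0$. If $n$ is large and both $h_{n-1}$ and $h_n$ exceed $\beta^{-2}+\varepsilon$, then 31 gives $h_n\le h_{n-1}-\varepsilon'w_n+r_n$ for a fixed $\varepsilon'>0$. Thus $h_n$ cannot stay above this level forever. A late excursion above it starts within $o(1)$ of it and rises by at most $o(1)$, since $\sum r_n$ converges. Hence $\limsup h_n\le\beta^{-2}+\varepsilon$. The same argument applies from below, and therefore $g_n\to1/\beta$.

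For large $n$,

$$u_{n+1}=(1-\beta g_n)\bar u_n-g_n(\bar\epsilon_n+\bar\rho_n).\qquad[32]$$

So $U_n=n|\bar u_n|$ eventually satisfies $U_{n+1}\le\{1+1/(4n)\}U_n+O(|\bar\epsilon_n|+n^{-1/2})$. Iterating, we obtain a finite random variable $W$ with

$$U_n\le Wn^{1/4}\sum_1^ni^{-1/4}(|\bar\epsilon_i|+i^{-1/2})\quad\text{for all }n.$$

Thus $\sqrt n\,\bar u_n$ is bounded in probability and is a.s. $O(\sqrt{\log\log n})$. By 32,

$$u_{n+1}=-\bar\epsilon_n/\beta+o(|\bar u_n|+|\bar\epsilon_n|+n^{-1/2})\quad\text{a.s.}$$

The normal limit and the law of the iterated logarithm follow from those for $\bar\epsilon_n$. The relation $C_n\sim v\log n$ follows from 17 and 30. Finally, $C_n$ is at most a constant times $n$, and $np_n(c)\to0$ for our choice of $c$. Bounded convergence on the event $\{C_n\le cv\log n\}$ then gives $EC_n\sim v\log n$. ∎

***Proof of Theorem 4.*** Let $K(t',t)=(t'-t)\Lambda'(t')-\Lambda(t')+\Lambda(t)$, the Kullback–Leibler information of $F_{t'}$ relative to $F_t$. We first note that

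$$\kappa_t=v_t\inf_{t'\in T,\ t'\ne t}\frac{K(t',t)}{(\theta_{t'}-\theta_t)^2}.\qquad[33]$$

Indeed, in model $P_t$ the numerator in 10 is the Cramér transform of $F_t$ at $-M(x)$. At $x=\theta_{t'}$ it equals $K(t',t)$. These points fill an open subinterval of $J$. At its endpoints the transform is the limit from inside, by convexity and lower semicontinuity. At points of $J$ beyond them it is infinite, because $-M(x)$ lies outside the closed convex hull of the support of $F$.

Fix a compact interval $U\subset T$ with rational endpoints, and put $S=\max_U\Lambda''$ and $d=\min_U|d\theta_t/dt|$. Fix rational numbers $t'\in T$, $k>0$, $a>0$, and $0<r<1$ with

$$Sr^2a<1.\qquad[34]$$

Let $m=\lfloor kL\rfloor$. Define $\tau_i\in U$ so that $\theta_{\tau_i}$ is the point of $\{\theta_t:t\in U\}$ nearest to $x_i$. Then $\tau_i$ is predictable, and

$$|x_i-\theta_t|\ge d\,|\tau_i-t|\qquad(t\in U).\qquad[35]$$

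Put $H_n(t)=\sum_{m<i\le n}(\tau_i-t)^2$.

For $t\in U$, let $R_t$ be the measure under which the conditional law of $\xi_i$ is $F_{t'}$ for $i\le m$ and $F_{\tau_i+r(t-\tau_i)}$ for $i>m$. Define $Q$ in the same way with $r$ replaced by 0. Note that $Q$ does not depend on $t$. Let $N$ be the first index at which the partial sums of $H_n(t)$ exceed $aL$, with $N=n$ if there is none. The stopped sum is at most $aL+O(1)$, and $\{H_n(t)\le aL\}\in\mathcal F_N$.

For $t_1,t_2\in U$, the variable $\log(dF_{t_1}/dF_{t_2})$ has under $F_{t_1}$ mean at most $S(t_1-t_2)^2/2$ and variance at most $S(t_1-t_2)^2$. Apply Chebyshev's inequality to the martingale parts of the log likelihood ratios stopped at $N$. With $R_t$-probability tending to 1, uniformly in $t\in U$, the likelihood ratios on $\mathcal F_N$ satisfy

$$\log(dR_t/dQ)\le\tfrac12Sr^2aL+L^{2/3},\qquad[36]$$

$$\log(dR_t/dP_t)\le\{kK(t',t)+\tfrac12S(1-r)^2a\}L+L^{2/3}.\qquad[37]$$

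Let $B_n=\{t\in U:R_t(H_n(t)\le aL)\ge1/2\}$. For large $n$ and $t\in B_n$, relations 16 and 36 give

$$Q(H_n(t)\le aL)\ge\tfrac14\,n^{-Sr^2a/2}\exp(-L^{2/3}).$$

On every sample path, the set $\{t:H_n(t)\le aL\}$ has length at most $2\{aL/(n-m)\}^{1/2}$. By Fubini's theorem, $B_n$ therefore has Lebesgue measure at most $n^{-(1-Sr^2a)/2+o(1)}$. In view of 34 these measures are summable along $n=2^j$. So almost every $t\in U$ lies outside $B_{2^j}$ for all large $j$.

Fix such a $t$ and let $n\to\infty$ through powers of 2. Eventually $R_t(H_n(t)>aL)>1/2$. Consistency at $t'$ gives

$$m^{-1}\sum_1^m(x_i-\theta_t)^2\to(\theta_{t'}-\theta_t)^2\quad\text{in }R_t\text{-probability}.$$

Hence 16, 35, and 37 show that, for every $w<k(\theta_{t'}-\theta_t)^2+d^2a$,

$$P_t(C_n>wL)\ge n^{-kK(t',t)-S(1-r)^2a/2-o(1)}.\qquad[38]$$

Since $C_n$ is nondecreasing and the inequality for $w$ is strict, 38 extends to all $n$.

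There are countably many choices of $(U,t',k,a,r)$. Let $t\in T$ lie outside all their exceptional sets, and let $1<c_1<c$. Since $d\theta_t/dt=-\Lambda''(t)/M'(\theta_t)$, we have $S\to\Lambda''(t)$ and $d^2\to v_t\Lambda''(t)$ as $U$ shrinks to $t$. Choose $a\Lambda''(t)$ slightly above $c_1$, then $U$ short enough that $d^2a>c_1v_t$, and then $r$ slightly below $(Sa)^{-1/2}$. Choose $t'$ nearly minimizing 33, and $k(\theta_{t'}-\theta_t)^2$ slightly above $(c-c_1)v_t$. Then $w=cv_t$ is allowed in 38, and the exponent there is as close as we please to

$$\kappa_t(c-c_1)+\tfrac12(\sqrt{c_1}-1)^2.$$

By 15 the infimum over $c_1$ is $I_t(c)$. This proves 14. ∎

---

1. Lai, T. L. & Robbins, H. (1978) *Proc. Natl. Acad. Sci. USA* **75**, 586–587.
2. Lai, T. L. & Robbins, H. (1979) *Ann. Statist.* **7**, 1196–1221.
3. Lai, T. L. & Robbins, H. (1981) *Z. Wahrsch. Verw. Gebiete* **56**, 329–360.
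4. Liu, Z. (2026) arXiv:2609.11831.
5. Kakade, S. M. & Tewari, A. (2008) *Adv. Neural Inf. Process. Syst.* **21**.
6. Zhang, W., Zhang, Y. & Mo, W. (2026) arXiv:2606.08028.
7. van Parys, B. P. G. (2026) arXiv:2609.37425.
8. Fan, L. & Glynn, P. W. (2021) arXiv:2109.13595.
9. Bryc, W. & Dembo, A. (1997) *J. Theoret. Probab.* **10**, 307–332.
10. Hassibi, B. & Kailath, T. (2001) *IEEE Trans. Automat. Control* **46**, 309–314.
11. Gallager, R. G. (1968) *Information Theory and Reliable Communication* (Wiley, New York).
12. Schalkwijk, J. P. M. & Kailath, T. (1966) *IEEE Trans. Inform. Theory* **12**, 172–182.
13. Rissanen, J. (1984) *IEEE Trans. Inform. Theory* **30**, 629–636.
14. Kesten, H. (1958) *Ann. Math. Statist.* **29**, 41–59.
15. Jacobs, R. A. (1988) *Neural Networks* **1**, 295–307.
16. Hazan, E., Agarwal, A. & Kale, S. (2007) *Mach. Learn.* **69**, 169–192.
17. Zinkevich, M. (2003) *Proc. 20th Int. Conf. Mach. Learn.*, 928–936.
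18. van Erven, T. & Koolen, W. M. (2016) *Adv. Neural Inf. Process. Syst.* **29**.
19. Hsu, D., Kakade, S. M. & Zhang, T. (2012) *Electron. Commun. Probab.* **17**, no. 52.
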